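\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[all]{xy}
\usepackage{times}

\newcommand{\eqdef}{\stackrel{\rm def}{=}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\wid}{\mathit{wd}}
\newcommand{\cause}{\mathit{cause}}
\newcommand{\Atoms}{\mathit{Atoms}}
\newcommand{\Not}{\mathit{not}\ }
\newcommand{\word}[1]{\langle #1\rangle}
\newtheorem{observation}{Observation}

\title{Proof Graphs and the Width of a Causal Algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Cabalar and Fandinno's algebra of causal chains expresses
the value of an atom in a stable model as a sum over proofs in which every rule
occurs at most once. We show that it fails as stated, and we replace it by a
sharp theorem for a class of algebras that includes both causal chains and
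causal graphs. For programs labelled with chains, $k$ occurrences of each rule
always suffice if and only if the algebra satisfies one explicit inequality,
which defines its \emph{width}. We also give a separate bound for each rule or
atom and, for algebras without zero divisors, a necessary and sufficient
description of the causal stable models of disjunctive programs. The original
statement becomes true in a quotient of the algebra of chains that keeps all
finite causes distinct. In the algebra of chains itself, exponentially many
occurrences may be needed, and deciding whether the statement holds for a given
finite positive program is coNEXP-complete. For causal graphs with unique rule
labels and with atom labels, we obtain a bijection between maximal
justifications and proofs that use one rule per atom.
\end{abstract}

\section{Introduction}\label{sec:intro}

When an argument uses the same lemma twice, we expect one proof of the lemma to
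be enough. This expectation is harmless if we only care about truth. It needs a
justification once a semantics also records \emph{how} each conclusion was
reached.

Cabalar and Fandinno~\cite{CF13} defined such a semantics for logic programs
under stable models~\cite{GL88}. Atoms take values built from rule labels by a
sum `$+$' (alternative causes), a product `$*$' (joint causes) and an
application `$\cdot$'. Their main theorem~\cite[Theorem~4]{CF13} states that
every causal stable model $I$ satisfies
\begin{equation}\label{eq:old}
I(p)=\sum_{T\in PT_p}\cause(T).
\end{equation}
Here $PT_p$ collects the \emph{proof trees} of $p$ formed with rules whose
negative body holds in $I$, and $\cause(T)$ is the product of the label
sequences along the paths of $T$. Despite its name, a proof tree is an acyclic
graph whose vertex set is a \emph{subset of the program}. A rule that is needed
twice must therefore be supported in the same way both times. The next example
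shows that this matters.

\begin{example}\label{ex:gate}
Two sentries independently raise an alarm. The alarm rings a bell, and the bell
makes two guards close the left and the right leaf of a gate. The gate is shut
when both leaves are closed.\qed
\end{example}

We may write this scenario as the program $\Pi_1$:
\begin{gather*}
a: alarm \qquad b: alarm \qquad m: bell\leftarrow alarm\\
c: \mathit{left}\leftarrow bell \qquad d: right\leftarrow bell \qquad
g: shut\leftarrow \mathit{left}\wedge right
\end{gather*}
Omitting `$\cdot$', its least model gives
$I(shut)=(amcg+bmcg)*(amdg+bmdg)$. One of the four resulting causes is
$amcg*bmdg$. A proof tree has a single vertex $m$, so the right hand side
of~\eqref{eq:old} is just $amcg*amdg+bmcg*bmdg$. The mixed cause is not below
this sum, because neither $amdg$ nor $bmcg$ is a subword of $amcg$ or of $bmdg$
(see~\eqref{eq:order} below). Thus~\eqref{eq:old} fails for a positive, acyclic
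program with pairwise distinct labels. Figure~\ref{fig:gate} shows the missing
proof.

\begin{figure}[t]
\[
\xymatrix@-5mm{
 & a\ar[d] & \\
 & m\ar[dl]\ar[dr] & \\
c\ar[dr] & & d\ar[dl]\\
 & g & }
\hspace{60pt}
\xymatrix@-5mm{
a\ar[d] & & b\ar[d]\\
m\ar[d] & & m\ar[d]\\
c\ar[dr] & & d\ar[dl]\\
 & g & }
\]
\caption{A proof tree for $shut$ in $\Pi_1$, and a proof that needs two copies
of $m$.}\label{fig:gate}
\end{figure}

Allowing unlimited repetition repairs the equation in a routine way, but gives
up its strongest feature: proofs no larger than the program. Unrestricted
derivations are what Cabalar, Fandinno and Fink~\cite{CFF14} use for
\emph{causal graphs}, the successor of chains. For positive, completely labelled
programs, they match maximal justifications with non-redundant derivations,
where redundancy is defined by comparing the graph of a derivation with those of
all the others. That semantics was extended to disjunction in~\cite{CF16}.
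Cabalar and Mu\~niz~\cite{CM23} later returned to small proofs, with one rule
per atom, and conjectured that they can be formally related to causal graphs.

In this paper we determine how much repetition is needed. The answer is given
by the inequality
\begin{equation}\tag{$W_k$}
\prod_{i=0}^{k}c_i\cdot z_i\ \le\ \sum_{i\neq j}c_i\cdot z_j ,
\end{equation}
where the $c_i$ are causes and the $z_i$ are chains. We prove that $k$ copies of
each rule suffice for all programs labelled with chains exactly when the algebra
satisfies $(W_k)$. In that case $k$ copies of each \emph{atom} already suffice.
The combinatorial idea comes from the work of Colcombet, Fijalkow and
Horn~\cite{CFH} on memory in safety games, as we explain in
Section~\ref{sec:pos}.

Section~\ref{sec:alg} introduces causal algebras and width, and constructs the
algebra in which~\eqref{eq:old} can be kept unchanged. Section~\ref{sec:pos}
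proves matching upper and lower bounds for positive programs, and
Section~\ref{sec:chains} examines the original algebra of chains. The main
theorem, which covers negation and disjunction, is in Section~\ref{sec:stable},
together with its consequences for causal graphs. Section~\ref{sec:conc}
contains some closing remarks.

\section{Causal algebras and their width}\label{sec:alg}

We begin by isolating what chains and graphs have in common. Application binds
more tightly than product, and product more tightly than sum.

\begin{definition}[Causal algebra]
Let $\cA$ be a complete lattice with join $+$, meet $*$, bottom $0$ and top $1$,
equipped with an associative operation `$\cdot$' with identity $1$, and with an
element for each label in a set $Lb$. A \emph{chain} is an element
$l_1\cdots l_n$ with $n\ge0$ and $l_i\in Lb$. A \emph{cause} is a finite product
of chains. We call $\cA$ a \emph{causal algebra} if
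\begin{itemize}
\item[\rm(A1)] `$*$' and `$\cdot$' distribute over arbitrary sums, including the
empty one, in both arguments;
\item[\rm(A2)] $(c*d)\cdot e=c\cdot e*d\cdot e$ and
$e\cdot(c*d)=e\cdot c*e\cdot d$ for all causes $c,d,e$.
\end{itemize}
It has \emph{no zero divisors} if no chain is $0$ and $v\cdot w\ne0$ whenever
$v,w\neq0$.\qed
\end{definition}

Application is monotonic by (A1). Since $1$ is the top element, deleting factors
from an application can only increase its value. We refer to this as
\emph{absorption}. In particular, $v\cdot w\le v*w$.

The \emph{algebra of chains} $\cV$ of~\cite{CF13} is our first example. A
\emph{subword} of a word is obtained by deleting any of its letters. Call a
language over $Lb$ \emph{closed} if it is non-empty and closed under subwords.
Apart from the empty word, these are the order filters of chains used
in~\cite{CF13}. An element of $\cV$ is a family of closed languages that is
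upward closed under inclusion. Sum is union, product is intersection, a label
$l$ denotes $\{L\mid l\in L\}$, and
\[
V\cdot W=\{L\mid CD\subseteq L\text{ for some }C\in V,\ D\in W\}.
\]
For finite non-empty sets of words $X,Y$ we get $\prod X=\{L\mid X\subseteq L\}$
and $(\prod X)\cdot(\prod Y)=\prod XY$. This is the application that~\cite{CF13}
computes by distributivity, and (A1) and (A2) are immediate. Taking for $L$ the
set of subwords of words in $X$, we see that in $\cV$
\begin{equation}\label{eq:order}
\prod X\le\sum_i\prod Y_i\quad\text{iff}\quad
\begin{array}{l}\text{for some $i$, each word of $Y_i$}\\
\text{is a subword of a word of $X$.}\end{array}
\end{equation}

The second example is the \emph{algebra of causal graphs} $\cG$
\cite[Sections~2 and~3]{CFF14}. A causal graph is a reflexive and transitive
graph whose vertices are labels, and these graphs are ordered by reverse
inclusion. The elements of $\cG$ are the downward closed sets of graphs, with
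union as sum. Each cause is generated by a single graph, whose vertices are the
labels occurring in the cause. This algebra satisfies (A1), (A2) and, for every
label $l$ and causes $c,d$,
\begin{equation}\label{eq:cut}
c\cdot l\cdot d=(c\cdot l)*(l\cdot d).
\end{equation}
Neither $\cV$ nor $\cG$ has zero divisors, since an application of non-empty
families is non-empty.

Let us return to $\Pi_1$. The mixed cause would be absorbed if
$amcg*bmdg\le amdg+bmcg$, that is, if one of the two sentries could always serve
both guards. This is an instance of $(W_1)$, and it suggests the following
measure.

\begin{definition}[Width]
The \emph{width} $\wid(Z)$ of a set of chains $Z$ is the least $k\ge1$ such that
$(W_k)$ holds for all causes $c_0,\dots,c_k$ and all $z_0,\dots,z_k\in Z$, or
$\infty$ if there is no such $k$. We write $\wid(\cA)$ for the width of the set
of all chains of $\cA$.\qed
\end{definition}

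Note that $(W_k)$ implies $(W_{k+1})$, and that $\wid(Z)$ is monotonic in $Z$.

\begin{observation}\label{obs:width}
\begin{itemize}
\item[\rm(i)] If $k\ge1$ and $Z$ has no $k+1$ pairwise incomparable elements,
then $\wid(Z)\le k$.
\item[\rm(ii)] In $\cG$, the set of chains $l\cdot u$ that begin with a fixed
label $l$ has width $1$.
\item[\rm(iii)] If $t\cdot(v*w)=t\cdot v*t\cdot w$ for all elements $t,v,w$,
then $\wid(\cA)=1$.
\end{itemize}
\end{observation}
\begin{proof}
(i) We have $z_i\le z_j$ for some $i\neq j$, so $c_iz_i\le c_iz_j$.
(ii) By absorption and~\eqref{eq:cut},
$c_0lu_0*c_1lu_1\le c_0l*lu_1=c_0lu_1$.
(iii) With $t=c_0+c_1$, we have
$c_0z_0*c_1z_1\le tz_0*tz_1=t(z_0*z_1)\le c_0z_1+c_1z_0$.\qed
\end{proof}

Causal graphs obtain (ii) by identifying causes: for instance, $amc$ becomes
equal to $am*mc$. We show next that width $1$ can be reached without identifying
any two causes. Following~\cite{KP19}, call a language $L$ \emph{Ferrers} if
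$xu\in L$ and $x'v\in L$ imply $xv\in L$ or $x'u\in L$. Let $\cD$ be obtained
from $\cV$ by identifying the values that contain the same Ferrers languages.

We will use the prime filter theorem~\cite{DP02}: if $v\not\le w$ in a
distributive lattice, then some prime filter contains $v$ but not $w$. A prime
filter is upward closed, is closed under finite products, and contains a finite
sum only if it contains a summand.

\begin{proposition}\label{prop:D}
$\cD$ is a causal algebra without zero divisors, and:
\begin{itemize}
\item[\rm(i)] application distributes over `$*$' on both sides for all elements
of $\cD$, so $\wid(\cD)=1$;
\item[\rm(ii)] causes are ordered in $\cD$ exactly as in $\cV$;
\item[\rm(iii)] an inequality between finite terms over $Lb$ that holds in $\cD$
holds in every causal algebra of width $1$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $L$ be closed and Ferrers. The Ferrers condition extends to sets of words:
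if $XU\subseteq L$ and $X'U'\subseteq L$, then $XU'\subseteq L$ or
$X'U\subseteq L$. Indeed, counterexamples to both inclusions would violate the
condition for words. Hence, for closed $D\subseteq L$, the language
$L/D=\{x\mid xD\subseteq L\}$ is closed and Ferrers. Now $L\in V\cdot W$ iff
$L/D\in V$ for some $D\in W$ with $D\subseteq L$. For fixed $W$, this depends
only on the Ferrers members of $V$. The same holds with the sides exchanged, so
the identification respects application. It clearly respects arbitrary sums and
products. Thus $\cD$ is a causal algebra. It has no zero divisors because the
Ferrers language $Lb^*$ belongs to every non-zero element of $\cV$.

(i) Let a Ferrers language $L$ belong to $t\cdot v*t\cdot w$. Then
$CD\subseteq L$ and $C'E\subseteq L$ for some $C,C'\in t$, $D\in v$ and $E\in w$.
So $C(D\cup E)\subseteq L$ or $C'(D\cup E)\subseteq L$, and
$L\in t\cdot(v*w)$. The reverse inequality is monotonicity, and the other side
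is symmetric.

(ii) Suppose $\prod X\not\le\prod Y$ in $\cV$. By~\eqref{eq:order}, some
$y\in Y$ is a subword of no word of $X$. Let $L$ consist of the words that do
not have $y$ as a subword. It is closed, includes $X$ and omits $y$, so it is
enough to show that it is Ferrers. Suppose $xv\notin L$ and $x'u\notin L$. Then
$y=y_1y_2=y_1'y_2'$, where $y_1,y_2,y_1',y_2'$ are subwords of $x,v,x',u$
respectively. If $|y_1|\ge|y_1'|$, then $y_1'$ is a subword of $x$ and
$xu\notin L$. Otherwise $y_1$ is a subword of $x'$ and $x'v\notin L$.

(iii) By (A1) and (A2), a finite term can be rewritten as a finite sum of
products of words, in the same way in all causal algebras. So suppose
$\prod X\not\le\sum_i\prod Y_i$ in an algebra of width $1$. Take a prime filter
containing the left side but not the right side, and let $L$ be the set of words
whose value is in the filter. Then $L$ is closed by absorption and Ferrers by
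$(W_1)$. It includes $X$ and includes no $Y_i$, so the inequality fails in
$\cD$.\qed
\end{proof}

\section{Positive programs and proof graphs}\label{sec:pos}

Fix a causal algebra $\cA$. A \emph{positive program} is a possibly infinite set
of rules $t:h\leftarrow B$, where the label $t$ is a chain, the head $h$ is an
atom and the body $B$ is a finite set of atoms. The label $1$ is omitted. An
\emph{interpretation} $I$ maps atoms to $\cA$, and interpretations are ordered
pointwise. We put $I(B)\eqdef\prod_{b\in B}I(b)$ and call $I$ a \emph{model} if
$I(B)\cdot t\le I(h)$ for every rule.

\begin{definition}[Proof graph]
A \emph{proof graph} of $p$ is a finite directed acyclic graph $G$, each of
whose vertices carries a rule of the program, such that:
\begin{itemize}
\item[\rm(i)] exactly one vertex, the \emph{sink}, has no outgoing edge, and its
head is $p$;
\item[\rm(ii)] taking heads is a bijection from the immediate predecessors of
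each vertex onto the body of its rule.
\end{itemize}
Each path from a source to the sink yields a chain, by concatenating its labels.
The product of these chains is $\cause(G)$.\qed
\end{definition}

We identify isomorphic proof graphs. The proof trees in~\eqref{eq:old} are the
proof graphs that repeat no rule. A proof graph is \emph{coherent} if it repeats
no head. It is a \emph{derivation} if every vertex has at most one outgoing
edge, and a derivation is \emph{non-recursive} if no head is repeated along a
path. Our starting point is the usual sum over derivations, known for
commutative semirings from~\cite{GKT07} and~\cite[Proposition~12]{BBPT22}.

\begin{lemma}\label{lem:all}
A positive program has a least model $I$, and $I(p)$ is the sum of the causes of
all proof graphs of $p$. The sum may be restricted to non-recursive derivations.
\end{lemma}
\begin{proof}
Unfolding a proof graph into a derivation preserves its cause. If a derivation
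$T$ ends with the rule $t:h\leftarrow B$ and has immediate subderivations $T_b$
for $b\in B$, then $\cause(T)=(\prod_b\cause(T_b))\cdot t$ by (A2). By induction,
$\cause(T)\le J(h)$ for every model $J$. By (A1), the sums over all derivations
form a model, which is therefore the least one. Finally, suppose $v'$ strictly
precedes $v$ on a path and has the same head. Replace the subderivation at $v$
by the one at $v'$. The derivation becomes smaller and, by absorption, its cause
is at least the old one.\qed
\end{proof}

In $\Pi_1$ we needed two copies of $m$ because the bell leads to the gate along
two incomparable chains, $cg$ and $dg$. To make this precise, let $U(q,p)$ be
the set of chains $t_1\cdots t_n$, with $n\geq 0$, for which there are pairwise
distinct atoms $q=q_0,\dots,q_n=p$ and rules $t_i:q_i\leftarrow B_i$ with
$q_{i-1}\in B_i$. The next definition lets us count copies per rule, per atom,
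or in between.

\begin{definition}[Narrow proof graph]
A \emph{grouping} of a positive program is a partition into \emph{blocks},
together with an atom $q_K$ and a chain $e_K$ for each block $K$, such that every
rule in $K$ has head $q_K$ and a label $s\cdot e_K$ for some chain $s$. A proof
graph of $p$ is \emph{narrow} if, for each block $K$, at most
\[
\wid\big(\{e_K\cdot u\mid u\in U(q_K,p)\}\big)
\]
of its vertices carry rules from $K$.\qed
\end{definition}

Two groupings are always available. When we group \emph{by rule}, blocks are
singletons and $e_K$ is the label of the rule. When we group \emph{by head}, a
block contains all the rules for one atom and $e_K=1$.

Colcombet, Fijalkow and Horn~\cite{CFH} showed that the memory required by a
safety objective, on arenas of finite degree, is the largest size of an
antichain of its residuals. The next proof borrows their idea of retaining only
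minimal residuals. We extract residuals from a prime filter, as is done for
distributive lattice-ordered monoids (see~\cite{CGMS21}). We must also keep the
result acyclic, which a safety strategy need not be.

\begin{theorem}\label{th:upper}
Let $\Pi$ be a positive program over any causal algebra, with any grouping, and
let $I$ be its least model. For each atom $p$,
\[
I(p)=\sum\{\cause(G)\mid G\text{ is a narrow proof graph of }p\}.
\]
\end{theorem}
\begin{proof}
Let $T$ be a non-recursive derivation of $p$. Let $\mathcal N$ be the finite set
of narrow proof graphs of $p$ whose vertices are vertices of $T$, carrying the
same rules. By Lemma~\ref{lem:all}, it suffices to show
$\cause(T)\le\sum_{G\in\mathcal N}\cause(G)$. If this fails, some prime filter
$F$ contains $\cause(T)$ but contains $\cause(G)$ for no $G\in\mathcal N$. We
construct a $G$ that contradicts this.

\smallskip\noindent\emph{A preorder on chains.}
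Write $z\sqsubseteq z'$ if $xz\in F$ implies $xz'\in F$ for every chain $x$.
Then, for chains $s,z,z'$:
\begin{itemize}
\item[(P1)] $sz\sqsubseteq z$;
\item[(P2)] $z\sqsubseteq z'$ implies $sz\sqsubseteq sz'$;
\item[(P3)] a set of chains $Z$ has at most $\wid(Z)$ pairwise
$\sqsubseteq$-incomparable elements.
\end{itemize}
Property (P1) follows from $xsz\le xz$, and (P2) from associativity. For (P3),
let $k=\wid(Z)$ be finite and suppose that $z_0,\dots,z_k\in Z$ are pairwise
incomparable. For $i\ne j$, choose a chain $x_{ij}$ with $x_{ij}z_i\in F$ and
$x_{ij}z_j\notin F$. Put $c_i=\prod_{j\neq i}x_{ij}$. Then $c_iz_i\in F$ by (A2),
whereas $c_iz_j\notin F$ for $i\neq j$, since $c_iz_j\le x_{ij}z_j$. So $F$
contains the left side of $(W_k)$ but not its right side, which is impossible.

\smallskip\noindent\emph{Choosing the vertices.}
For a vertex $v$ of $T$ whose rule is in block $K$, put $e_v=e_K$ and write its
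label as $s_ve_v$. Let $u_v$ be the concatenation of the labels strictly after
$v$ on its path to the sink, and put $z_v=e_vu_v$. As $T$ is non-recursive,
$u_v\in U(q_K,p)$. For each edge $w\to v$ of $T$, (P1) gives
\begin{equation}\label{eq:edge}
z_w=e_ws_vz_v\sqsubseteq z_v .
\end{equation}
Let $ht(v)$ be the height of the subderivation at $v$. Within each block,
preorder the vertices of $T$ by comparing their chains $z_v$ under
$\sqsubseteq$. From each minimal equivalence class, \emph{keep} one vertex of
least height. By (P3), the number of vertices kept in each block respects the
bound for narrow graphs. Since $T$ is finite, every vertex $w$ has a kept vertex
$\rho(w)$ in its block with $z_{\rho(w)}\sqsubseteq z_w$. If also
$z_w\sqsubseteq z_{\rho(w)}$, the two are in the same class, and so
$ht(\rho(w))\le ht(w)$.

\smallskip\noindent\emph{Choosing the edges.}
For every kept $v$ and every edge $w\to v$ of $T$, draw an edge $\rho(w)\to v$.
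Since $\rho$ preserves heads, condition (ii) for proof graphs holds. Each new
edge satisfies $z_{\rho(w)}\sqsubseteq z_w\sqsubseteq z_v$. On a cycle, all these
chains would be equivalent, so each edge of the cycle would satisfy
$ht(\rho(w))\le ht(w)<ht(v)$. Hence there is no cycle. Let $v^*$ be the image
under $\rho$ of the sink of $T$, and let $G$ consist of the kept vertices from
which $v^*$ is reachable. Then $G\in\mathcal N$.

\smallskip\noindent\emph{The cause of $G$.}
Consider a path of $G$ from $v$ to $v^*$, and let $u$ be the concatenation of
its labels strictly after $v$. We claim that $z_v\sqsubseteq e_vu$, and argue by
induction on the length of the path. For length $0$, the claim
$z_{v^*}\sqsubseteq e_{v^*}$ holds by the choice of $v^*$. If we extend the path
by an edge $\rho(w)\to v$, then \eqref{eq:edge} and (P2) give
\[
z_{\rho(w)}\ \sqsubseteq\ z_w=e_ws_vz_v\ \sqsubseteq\ e_{\rho(w)}\,(s_ve_v)\,u,
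\]
as required. Now let $v$ be a source of $G$. Its rule has an empty body, so it
is a source of $T$ too. Thus $s_vz_v\ge\cause(T)$ and $s_vz_v\in F$. By the
claim, $s_ve_vu\in F$. So the chain of every path of $G$ from a source to the
sink is in $F$. There are finitely many such paths, hence $\cause(G)\in F$, a
contradiction.\qed
\end{proof}

For a finite program, the sets $U(q,p)$ are finite, and so are all the bounds.
By Observation~\ref{obs:width}(i), coherent proof graphs suffice in any causal
algebra, including $\cV$, whenever each $U(q,p)$ is totally ordered.

The bound cannot be lowered in any algebra. The program that shows this
generalises $\Pi_1$ and parallels the lower bound game of~\cite{CFH}. A program
is \emph{acyclic} if the graph with edges from body atoms to heads has no cycle.

\begin{theorem}\label{th:lower}
In any causal algebra, let $e$ be a chain, let $U$ be a set of chains and let
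$1\le k<\wid(\{eu\mid u\in U\})$. There is a finite acyclic positive program,
with least model $I$ and atoms $q,p$, such that $U(q,p)\subseteq U$, the only
rule for $q$ has label $e$, and the causes of the proof graphs of $p$ with at
most $k$ copies of that rule add up to strictly less than $I(p)$.
\end{theorem}
\begin{proof}
Take causes $c_i=x_{i1}*\dots*x_{in_i}$, where the $x_{ij}$ are chains, and take
$z_i=eu_i$ with $u_i\in U$, for which $(W_k)$ fails. For $0\le i\le k$ and
$1\le j\le n_i$, use the rules
\begin{gather*}
x_{ij}:o_{ij}\qquad o\leftarrow o_{i1}\wedge\dots\wedge o_{in_i}\qquad
e:q\leftarrow o\\
u_i:g_i\leftarrow q\qquad p\leftarrow g_0\wedge\dots\wedge g_k .
\end{gather*}
The derivation that supports each $g_i$ through the $i$-th rule for $o$ shows
that $\prod_ic_iz_i\le I(p)$. Now let $G$ have at most $k$ copies of the rule for
$q$. Two of the $k+1$ predecessors of its sink share a copy, which is supported
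by the $i$-th rule for $o$ for some $i$. One of these two predecessors has a head
$g_j$ with $j\ne i$, so $\cause(G)\le c_iz_j$. If such graphs added up to $I(p)$,
this instance of $(W_k)$ would hold.\qed
\end{proof}

\begin{corollary}\label{cor:iff}
For a causal algebra $\cA$ and $k\ge1$, the following are equivalent:
\begin{itemize}
\item[\rm(a)] $\wid(\cA)\le k$;
\item[\rm(b)] the least model of every positive program is given by the proof
graphs with at most $k$ vertices per head;
\item[\rm(c)] the least model of every finite acyclic positive program is given
by the proof graphs with at most $k$ vertices per rule.
\end{itemize}
\end{corollary}
\begin{proof}
Theorem~\ref{th:upper}, grouping by head, shows that (a) implies (b).
Lemma~\ref{lem:all} shows that (b) implies (c). Theorem~\ref{th:lower}, with
$e=1$ and $U$ the set of all chains, shows that (c) implies (a).\qed
\end{proof}

\begin{corollary}\label{cor:D}
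Equation~\eqref{eq:old} holds in $\cD$ for all normal programs, even with
arbitrary terms as rule labels and with the sum restricted to coherent proof
trees. Every causal algebra in which~\eqref{eq:old} holds for all positive
programs satisfies all the inequalities between finite terms that hold in $\cD$.
\end{corollary}
\begin{proof}
Regard every element of $\cD$ as a label. By Proposition~\ref{prop:D}(i) and
Observation~\ref{obs:width}(iii), we still have a causal algebra of width $1$. A
causal stable model of a normal program is, by definition, the least model of
its reduct, so Corollary~\ref{cor:iff}(b) applies. The second statement follows
from Corollary~\ref{cor:iff} and Proposition~\ref{prop:D}(iii).\qed
\end{proof}

On finite terms, then, $\cD$ makes exactly the identifications
that~\eqref{eq:old} forces.

\section{Proof graphs in the algebra of chains}\label{sec:chains}

One might prefer to retain $\cV$ and repair~\eqref{eq:old} by allowing slightly
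larger proofs, or by testing for the programs where it holds. We show now that
both options have an exponential cost. Let $\Pi_{m,n}$ be the following
enlargement of $\Pi_1$, where $1\le j\le m$ and $1\le i\le n$:
\begin{gather*}
q_0\qquad y_j:q_j\leftarrow q_{j-1}\qquad \bar y_j:q_j\leftarrow q_{j-1}
\qquad p_0\leftarrow q_m\\
x_i:l_i\leftarrow p_{i-1}\qquad \bar x_i:r_i\leftarrow p_{i-1}\qquad
p_i\leftarrow l_i\wedge r_i
\end{gather*}
We call $p_0\leftarrow q_m$ the \emph{bridge}. We read the labels as literals
over Boolean variables, ordered as $y_1,\dots,y_m,x_1,\dots,x_n$. For a partial
assignment $\gamma$, let $\word\gamma$ list its literals in this order. Then
$\word\gamma$ is a subword of $\word{\gamma'}$ iff $\gamma\subseteq\gamma'$.

A derivation of $p_n$ has one copy of the bridge for each assignment $\alpha$ to
the $x_i$, and supports that copy by choosing an assignment $f(\alpha)$ to the
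$y_j$. Derivations thus correspond to arbitrary functions $f$, and their causes
are
\[
c_f\eqdef\prod_\alpha\word{f(\alpha)\cup\alpha}.
\]
We need two facts. First, all these words have the same length, so
by~\eqref{eq:order} we have $c_f\le c_g$ only if $f=g$. Second, each copy of the
bridge in a proof graph is preceded by a single path. So a proof graph of $p_n$
with at most $k$ copies of the bridge has cause $c_g$ for a function $g$ that
takes at most $k$ values.

\begin{proposition}\label{prop:exp}
Let $I$ be the least model over $\cV$ of $\Pi_{n,n}$, which has $5n+2$ rules.
Any set of proof graphs of $p_n$ whose causes add up to $I(p_n)$ has at least
$2^{n2^n}$ members, one of which has at least $2^n$ copies of the bridge.
\end{proposition}
\begin{proof}
By~\eqref{eq:order} and the first fact, the set contains a graph with cause $c_f$
for each of the $2^{n2^n}$ functions $f$. Apply the second fact to an injective
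$f$.\qed
\end{proof}

Since $U(p_0,p_n)$ has $2^n$ elements, this meets the bound of
Theorem~\ref{th:upper} exactly.

\begin{theorem}\label{th:nexp}
Fix $k\ge1$. Given a finite positive program with least model $I$ over $\cV$ and
an atom $p$, it is coNEXP-complete to decide whether the proof graphs of $p$ with
at most $k$ vertices per rule add up to $I(p)$. Hardness holds for acyclic
programs.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:all} and~\eqref{eq:order}, the answer is negative iff some
non-recursive derivation $T$ of $p$ satisfies $\cause(T)\not\le\cause(G)$ for all
the graphs $G$ in question. If the input has size $N$, then $T$ has depth and
branching at most $N$, so we can guess it in exponential time. Each $G$ has at
most $kN$ vertices. So there are exponentially many of them, each with at most
exponentially many paths, and all the comparisons can be made in exponential
time using~\eqref{eq:order}. This proves membership.

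For hardness we use dependency quantified Boolean formulas. An instance consists
of a formula $\varphi$ in conjunctive normal form over
$x_1,\dots,x_n,y_1,\dots,y_m$ and of sets $D_j\subseteq\{x_1,\dots,x_n\}$. A
\emph{solution} is a function $f$ as above such that every
$f(\alpha)\cup\alpha$ satisfies $\varphi$, and the value of $y_j$ in $f(\alpha)$
depends only on the restriction of $\alpha$ to $D_j$. Existence of a solution is
NEXP-complete~\cite{PRA01,CFJST25}. We delete tautological clauses. We also add
$k$ fresh pairs of variables $x,y$, where $y$ has dependency set $\{x\}$, with
clauses for $y\leftrightarrow x$. This preserves solvability and makes every
solution take at least $2^k>k$ values.

Extend $\Pi_{m,n}$ with the rule $p\leftarrow p_n$. For each clause, add the fact
$\word\gamma:p$, where $\gamma$ is the least partial assignment that falsifies
the clause. For each $j$, with $D_j=\{x_{i_1},\dots,x_{i_d}\}$ listed in order,
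add the following rules on fresh atoms, for $1\le h\le d$:
\begin{gather*}
y_j:a_j\qquad \bar y_j:b_j\qquad o_{j,0}\leftarrow a_j\wedge b_j\\
x_{i_h}:o_{j,h}\leftarrow o_{j,h-1}\qquad
\bar x_{i_h}:o_{j,h}\leftarrow o_{j,h-1}\qquad p\leftarrow o_{j,d}.
\end{gather*}
The program is acyclic and can be built in polynomial time. Call a proof graph
of $p$ a \emph{test} if it does not end with $p\leftarrow p_n$. Tests repeat no
rule. Their causes are the chains $\word\gamma$ and the products
$y_j\word\delta*\bar y_j\word\delta$, for all assignments $\delta$ to $D_j$.

By~\eqref{eq:order}, $c_f\le\word\gamma$ iff some $f(\alpha)\cup\alpha$
falsifies the corresponding clause. Likewise,
$c_f\le y_j\word\delta*\bar y_j\word\delta$ iff $f$ gives $y_j$ different values
on two extensions of $\delta$. Hence $f$ is a solution iff $c_f$ is below the
cause of no test.

If there is no solution, the tests alone add up to $I(p)$. If $f$ is a solution,
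then $c_f\le I(p)$, but $c_f$ is below the cause of no test and below no $c_g$
where $g$ takes at most $k$ values. By~\eqref{eq:order}, it is then not below the
sum in question. So the answer is positive iff there is no solution.\qed
\end{proof}

For $k=1$ this is the problem of deciding~\eqref{eq:old}. By the time hierarchy
theorem, no condition checkable in polynomial time describes exactly the cases
in which that equation holds in $\cV$.

\section{Disjunction, default negation and stable models}\label{sec:stable}

Suppose that, in Example~\ref{ex:gate}, the alarm may ring the bell or sound a
horn, unless it is a drill. To express this we admit possibly infinite programs
with rules
\[
(t_1:h_1)\vee\dots\vee(t_l:h_l)\leftarrow B^+\wedge B^-,
\]
where $l\ge0$, each $t_j$ is a chain, $B^+$ is a finite set of atoms and $B^-$ is
a finite set of expressions $\Not q$ or $\Not\Not q$. For a set of atoms $S$, the
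\emph{reduct} $\Pi^S$ retains the rules whose $B^-$ is classically true in $S$,
and deletes $B^-$ from them. As usual, $S$ is a \emph{standard stable model} if
it is a minimal classical model of $\Pi^S$, labels being ignored.

An interpretation $I$ satisfies a rule of the reduct with $l\ge1$ if
$I(B^+)\cdot t_j\le I(h_j)$ for some $j$. It satisfies a rule with $l=0$ if
$I(B^+)=0$. Let $\Atoms(I)\eqdef\{p\mid I(p)\ne0\}$.

\begin{definition}[Causal stable model, after~\cite{CF16}]
Let $S=\Atoms(I)$. Then $I$ is a \emph{causal stable model} of $\Pi$ if it is a
model of $\Pi^S$ and no model $J$ of $\Pi^S$ satisfies $J<I$ or
$\Atoms(J)\subsetneq S$.\qed
\end{definition}

For normal programs ($l=1$ and no double negation), this says that $I$ is the
least model of its reduct, as in~\cite{CF13,CFF14}. The semantics of~\cite{CF16}
for disjunctive programs is the case where $\cA=\cG$, atoms are also labels, and
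a rule named $r$ has $t_j=r\cdot h_j$. A negative head literal of that paper is
written here as a double negation in the body.

A proof through a disjunctive rule must say which disjunct it uses.

\begin{definition}[Selection]
A \emph{selection} $\sigma$ for $S$ chooses a disjunct $t_j:h_j$ with $h_j\in S$
from each rule of $\Pi^S$ with $B^+\subseteq S$. The resulting rules
$t_j:h_j\leftarrow B^+$ form the positive program $\Pi_\sigma$. Fixing any
grouping of $\Pi_\sigma$, we put
\[
I_\sigma(p)\eqdef\sum\{\cause(G)\mid
G\text{ is a narrow proof graph of $p$ in }\Pi_\sigma\}.
\]
\end{definition}

\begin{theorem}[Main theorem]\label{th:main}
Let $\cA$ be a causal algebra without zero divisors.
\begin{itemize}
\item[\rm(i)] An interpretation $I$ is a causal stable model of a disjunctive
program $\Pi$ labelled with chains if and only if, for some standard stable model
$S$ of $\Pi$, it is a minimal element of
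$\{I_\sigma\mid\sigma\text{ is a selection for }S\}$. In that case
$S=\Atoms(I)$.
\item[\rm(ii)] Let $k\ge1$. Statement {\rm(i)} remains true for all such programs
when narrow proof graphs are replaced by those with at most $k$ vertices per
rule if and only if $\wid(\cA)\le k$. The same holds for at most $k$ vertices per
head.
\end{itemize}
\end{theorem}
\begin{proof}
By Theorem~\ref{th:upper}, $I_\sigma$ is the least model of $\Pi_\sigma$. As
there are no zero divisors, each of $J(B^+)$ and $J(B^+)\cdot t_j$ is non-zero
exactly when $B^+\subseteq\Atoms(J)$. This gives three facts about any set $S$.
\begin{itemize}
\item[(a)] If $J$ is a model of $\Pi^S$, then $\Atoms(J)$ is a classical model of
$\Pi^S$. Conversely, a classical model, read as an interpretation with values $0$
and $1$, is a model.
\item[(b)] If $\sigma$ is a selection for $S$, then $\Atoms(I_\sigma)\subseteq S$
and $I_\sigma$ is a model of $\Pi^S$. Indeed, all heads of $\Pi_\sigma$ are in
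$S$. So a rule with $B^+\not\subseteq S$ has $I_\sigma(B^+)=0$, and every other
rule is satisfied through its selected disjunct.
\item[(c)] If $J$ is a model of $\Pi^S$ with $\Atoms(J)=S$, then $I_\sigma\le J$
for some selection $\sigma$ for $S$. Indeed, from each rule with
$B^+\subseteq S$, select a disjunct through which $J$ satisfies it. Its atom is
in $S$, and $J$ is a model of $\Pi_\sigma$.
\end{itemize}

Let $I$ be a causal stable model and $S=\Atoms(I)$. By (a), $S$ is a standard
stable model. By (c), some $I_\sigma$ is below $I$. By (b), no $I_\tau$ with
$\tau$ a selection for $S$ is strictly below $I$. So $I=I_\sigma$, and it is
minimal.

Conversely, let $S$ be a standard stable model and let $I=I_\sigma$ be minimal.
By (a), every model $J$ of $\Pi^S$ with $\Atoms(J)\subseteq S$ has
$\Atoms(J)=S$. By (b), $I$ is such a model. If a model $J$ satisfied $J<I$, it
would also have $\Atoms(J)=S$, and (c) would give $I_\tau\le J<I$ for some
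$\tau$. Hence $I$ is a causal stable model. This proves (i).

If $\wid(\cA)\le k$, then neither replacement changes $I_\sigma$, by
Corollary~\ref{cor:iff} and Lemma~\ref{lem:all}. Otherwise, take the program of
Theorem~\ref{th:lower} for $e=1$ and $U$ the set of all chains. It has one
standard stable model and one selection, with $\Pi_\sigma=\Pi$. After either
replacement, $I_\sigma$ differs from its least model, so (i) fails.\qed
\end{proof}

A standard stable model of a normal program has a single selection, so the
minimality condition disappears. Statement (i) then gives~\eqref{eq:old} with
narrow proof graphs in place of proof trees, together with a converse.

We finish with causal graphs, where the bounds for individual blocks are useful.
For a finite set of atoms, an \emph{explanation} of $S$ in the sense
of~\cite{CM23} assigns to each $q\in S$ a different rule $\lambda(q)$, which has
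$q$ in its head and a body true in $S$. The graph with an edge to $q$ from each
positive body atom of $\lambda(q)$ must be acyclic. The proof that $\lambda$
induces for $p$ is, up to unfolding, the part of this graph from which $p$ is
reachable. We say that $\lambda$ \emph{agrees} with $\sigma$ if $\sigma$ selects
$q$ from $\lambda(q)$ for all $q\in S$. For normal programs this is automatic.

\begin{corollary}\label{cor:graphs}
Let $I=I_\sigma$ be a causal stable model of $\Pi$ over $\cG$, and let
$S=\Atoms(I)$.
\begin{itemize}
\item[\rm(i)] If $\Pi$ is normal and every rule has a label from $Lb$, then
\eqref{eq:old} holds.
\item[\rm(ii)] Suppose that rules have pairwise distinct names, none of them an
atom, and that the rule named $r$ has $t_j=r\cdot h_j$. Then $\cause$ induces a
bijection from the coherent proof graphs of $p$ in $\Pi_\sigma$ onto the maximal
causal graphs in $I(p)$.
\item[\rm(iii)] Under the assumptions of {\rm(ii)}, with finitely many atoms and
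$p\in S$, these proof graphs are exactly the proofs of $p$ induced by the
explanations of $S$ that agree with $\sigma$.
\end{itemize}
\end{corollary}
\begin{proof}
(i) Group by rule. All bounds are $1$ by Observation~\ref{obs:width}(ii).

(ii) Take one block for each head $q$, with $e_K=q$. Again all bounds are $1$,
so $I(p)$ is the union of the causes of the coherent proof graphs. It remains to
show that $\cause(G)\le\cause(G')$ implies $G=G'$ for such graphs. The inequality
implies that every label of $G'$ occurs in $G$. A name determines at most one
rule of $\Pi_\sigma$, so every rule of $G'$ occurs in $G$. Since $G$ has only one
rule for each head, the two graphs have the same sink, then the same predecessors
of the sink, and so on.

(iii) An explanation that agrees with $\sigma$ induces a coherent proof graph in
$\Pi_\sigma$ by definition. Conversely, a coherent proof graph defines $\lambda$
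on the set $H$ of its heads. While $H\ne S$, take a derivation in $\Pi_\sigma$ of
an atom of $S\setminus H$; one exists because $\Atoms(I_\sigma)=S$. Among its
vertices with head outside $H$, choose one of least height. Its body lies in $H$.
Assign its rule to its head and add that head to $H$. This creates no cycle and
does not change the proof of $p$. The final $\lambda$ agrees with $\sigma$, and it
is injective because $\sigma$ selects one disjunct per rule.\qed
\end{proof}

That atom labels remove justifications which mix two supports for one atom was
observed on an example in~\cite[Section~5]{CF16}. Item (ii) describes exactly
which justifications remain, by a condition that can be checked on one proof
without comparing it with any other. Item (iii) gives, for the semantics
of~\cite{CF16}, a formal relation of the kind conjectured in~\cite{CM23}.

\section{Conclusions}\label{sec:conc}

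We have replaced the proof tree theorem of~\cite{CF13} by a characterisation of
the causal stable models of disjunctive programs, valid in every causal algebra
without zero divisors. The number of copies of a rule that proofs may need is
exactly the width of the algebra. The original equation corresponds to width
$1$. It holds in the quotient $\cD$, which preserves the order of finite causes,
and it holds in causal graphs for completely labelled normal programs. In the
algebra of chains, exponentially large proofs are unavoidable.

The closest results outside causal logic programming concern Datalog provenance.
Bourgaux et al.~\cite{BBPT22} show that non-recursive derivations suffice in
commutative absorptive $\omega$-continuous semirings. That is the counterpart of
Lemma~\ref{lem:all}, and it bounds the depth of proofs rather than their sharing.
Calautti et al.~\cite{CLPS23} study coherent proofs under the name
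\emph{unambiguous proof trees}. They also compress proofs into graphs while
preserving the set of leaves, whereas here the order of the labels along each
path matters.

Some questions remain. Our hardness proof reuses labels, and we do not know
whether Theorem~\ref{th:nexp} holds when all rules have distinct labels. The
proof of Theorem~\ref{th:upper} uses that joint causation is a lattice meet, so
it does not cover provenance with a non-idempotent product. It would also be
interesting to know whether width gives similar bounds for aggregates and nested
implications.

\end{document}
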